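\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theo}{Theorem}
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remm}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{Estimating partially linear autoregressions with a non additive
function of lagged inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines how well the autoregressive coefficients of a
partially linear model can be estimated when the functional part is a
$\gamma$-H\"older function of several lags of a noisy periodic input. If the
system noise is not Gaussian, the rate $n^{-1/2}$ is reached for every
$\gamma$ and any number of lags, but the classical efficiency bound need not
be. The exact bound is computed, except at a sequence of critical exponents.
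Each time $\gamma$ falls below one of them, one more derivative of the noise
density becomes a nuisance score. If the noise is Gaussian, the minimax rate is
$\max\{n^{-1/2},n^{-4\gamma/(4\gamma+d)}\}$, where $d$ counts the inputs shared
by two windows of lags. The estimators require neither the period nor the
distributions of the input and of the noise.
\begin{center}\textbf{R\'esum\'e}\end{center}
Nous calculons la borne d'efficacit\'e exacte pour les coefficients d'une
autor\'egression partiellement lin\'eaire dont la partie fonctionnelle d\'epend
de plusieurs retards de l'entr\'ee. Le manque de r\'egularit\'e fait perdre de
l'information par paliers, et ne fait perdre la vitesse param\'etrique que si
le bruit est gaussien.
\end{abstract}

{\bf keywords:} efficiency bound, higher order orthogonality, minimax rate,
partially linear autoregression, periodic input, van Trees inequality.

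\section{Introduction}
The models considered here have the form
\begin{equation}\label{model}
X_t=\sum_{j=1}^pa_jX_{t-j}+b(W_t)+\eps_t,\qquad W_t=(e_{t-i})_{i\in S}.
\end{equation}
The order $p$ and the finite set of lags $S\subset\{0,1,\dots\}$ are given. We
write $D=|S|$ and $q=\max S$, the main example being $S=\{0,\dots,q\}$. The
input $(e_t)$ is a periodic sequence perturbed by a white noise, and the system
noise $(\eps_t)$ is i.i.d.\ with density $g$. The function $b$ is only known to
be $\gamma$-H\"older. We want to estimate $\theta=(a_1,\dots,a_p)^\top$ from
$(X_t,e_t)_{1\le t\le n}$.

Partially linear models have served since \cite{Eng} to relate electricity
demand to temperature. Brossat, Oppenheim and Viano \cite{BOV} study a
backfitting estimator for a periodic input, a heteroskedastic noise and
$S=\{0\}$. When several lags are present they take $b$ additive, and they
announce a slower convergence for non additive forms, without quantifying it.
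For $b$ itself this is the usual curse of dimensionality. Our question is what
must be lost on $\theta$.

The difficulty is that $W_t$ and $W_{t-l}$ have
$$d_l=|S\cap(S+l)|$$
inputs in common. The part of $b$ which is too fine to be estimated therefore
behaves like a serially dependent noise, and competes with the autoregression.
The outcome depends on the integers
\begin{equation}\label{Nl}
N_l=\min\Big\{N\ge0:\ \frac{2\gamma}{d_l}+\frac{N\gamma}{D}>\frac12\Big\}
\qquad(N_l=0\hbox{ if }d_l=0).
\end{equation}
In the classical efficiency bound, the past noise $\eps_{t-l}$ contributes
through its variance. We prove that only its residual variance after regression
on $g'/g,\dots,g^{(N_l)}/g$ can be used, and that all of this residual variance
can be used. It is positive for every non Gaussian noise, in particular for the
bounded noises of \cite{BOV}. So the parametric speed is lost only in the
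Gaussian case, where we find the exact rate.

\subsection{Points for discussion}
\subsubsection{Efficiency bounds}
When $b$ is smooth enough, root-$n$ estimation in partially linear regression
goes back to \cite{Rob,Spe}, and efficient estimation with an unknown noise
density to \cite{Cuz,Sch}. Ritov and Bickel \cite{RB} showed that such bounds
can be unattainable without smoothness. For independent observations and a
covariate of dimension $d$, the threshold $\gamma=d/4$ and the rate
$n^{-4\gamma/(4\gamma+d)}$ are found in \cite{RLTV,RTLV,SGWH}; see also
\cite{HS} for minimax rates with abstract nuisance classes. Our Gaussian rate
has this familiar form, with the overlap in place of the dimension of $b$.

\subsubsection{Non Gaussian noise}
The closest works are \cite{MSZ} and \cite{JMS}, on partially linear regression
with independent observations. They discovered that a non Gaussian noise in the
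linear regressor yields estimating equations which are insensitive to nuisance
errors to a higher order, and that a Gaussian noise does not. In \cite{JMS} the
order is arbitrary, so that slow preliminary estimators suffice for the rate
$n^{-1/2}$. The dichotomy in Theorem \ref{speed} is a counterpart of theirs.
These papers concern rates. As far as we know, the best possible variance below
the threshold was not known, even for independent observations. Finding it for
model (\ref{model}) is the main contribution (Theorems \ref{lower} and
\ref{upper}).

\subsubsection{Methods}
The estimator combines the orthogonality conditions of \cite{MSZ,JMS},
calibrated on residuals as in \cite{JMS}, with undersmoothed averages on
separate subsamples \cite{NR} and Taylor corrections built from independent
estimators \cite{KL}. For the efficiency bound we construct a prior with two
scales, and move its score onto the noise by integration by parts. The Gaussian
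rate uses matched pairs \cite{RLTV,SGWH} and moment matching \cite{WBCL,SGWH}.

\subsubsection{Scope of the results}
The noise is homoskedastic, and $\gamma\le1$ is known. At the critical
exponents we obtain the rate but, in general, only bounds on the constant. The
estimator is designed to show that the bound is sharp, and we make no claim
about its behaviour in moderate samples.

\section{Estimation of the parametric component}\label{est}
Let $\phi_t=(X_{t-1},\dots,X_{t-p})^\top$. Write
$(1-\sum_ja_jz^j)^{-1}=\sum_j\alpha_jz^j$, with $\alpha_j=0$ for $j<0$, and
$G_l=(\alpha_{l-1},\dots,\alpha_{l-p})^\top$. We work with the causal solution
of (\ref{model}), for which
\begin{equation}\label{MA}
\phi_t=m_t+\sum_{l\ge1}G_l\eps_{t-l},\qquad m_t=\sum_{l\ge1}G_l\,b(W_{t-l}).
\end{equation}
The $G_l$ decay geometrically, and the matrix $(G_1,\dots,G_p)$ is triangular
with unit diagonal. Let $T$ be the period and let $\tau$ be uniform on
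$\{1,\dots,T\}$, independent of everything else. Put
$$\mu(w)=\E(m_\tau\mid W_\tau=w),\qquad Z_t=m_t-\mu(W_t).$$
We write $Z^K_t$ when the series $m_t$ is stopped at $l=K$ in this definition.
Finally, $V_{l,t}=(e_{t-i})_{i\in S\cap(S+l)}$ is the common part of $W_t$ and
$W_{t-l}$.

Enumerate the positive rationals as $\lambda_1,\lambda_2,\dots$, fix $K\ge p$,
and let $\mathcal F_K$ be spanned by $1$, $\cos\lambda_jx$ and
$\sin\lambda_jx$, $j\le K$. Two kinds of test functions are taken in
$\mathcal F_K$:
\begin{align}
\psi&\ \hbox{ minimises }\ \E\big(\psi(\eps)^2-2\psi'(\eps)\big),\label{psi}\\
\chi_l&\ \hbox{ minimises }\ \E(\eps-\chi_l(\eps))^2\ \hbox{ subject to }\
\E\chi_l^{(i)}(\eps)=0,\quad 0\le i\le N_l.\label{chi}
\end{align}
The normal equations give $\E\psi(\eps)=0$ and
$$\E\psi'(\eps)=\E\psi(\eps)^2=:\mathcal I_K,\qquad
\E\,\eps\chi_l(\eps)=\E\chi_l(\eps)^2=:\Delta_{K,l}.$$
The estimating equation will imitate the average of
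$$Y_t=\psi(\eps_t)\Big(Z_t^K+\sum_{l\le K}G_l\chi_l(\eps_{t-l})\Big).$$

Put $\beta=\gamma^2/(13D^2)$ and $M=\lceil1/\beta\rceil$. Choose $\kappa\in(0,1)$
such that
\begin{equation}\label{kappa}
(1-\kappa)\Big(\frac{2\gamma}{d_l}+\frac{N_l\gamma}D\Big)>\frac12
\quad\hbox{whenever }d_l\ge1 .
\end{equation}
Let $k_0$ and $k_l$ be the largest powers of $2$ not exceeding
$n^{(1-\kappa)/D}$ and $n^{(1-\kappa)/d_l}$. Note that $k_0$ divides $k_l$.

A \emph{fresh block} consists of the next $n_1=\lfloor n/\ln n\rfloor$ dates,
without the first $K+q$. After Step 1 we use the estimated period, and keep in
each block only the multiples of $qT+1$. The pairs $(W_t,\eps_t)$ so retained
are independent, and all phases are represented. The parameter sets $\Theta$ and
$\mathcal B$ are specified in section \ref{hyp}.

\begin{itemize}
\item Step 1 (preliminary estimates). On a first block, let
$(\bar\theta,\bar b)$ be a least squares estimator over
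$\Theta\times\mathcal B$, and let $\bar G_l$ correspond to $\bar\theta$. For a
trial value $\vartheta$ put
$$u_t=u_t(\vartheta)=X_t-\vartheta^\top\phi_t-\bar b(W_t).$$
Estimate $T$ by minimising $\mathrm{Ra}(T')+T'n^{-1/2}$ over $T'\le\ln n$, where
$\mathrm{Ra}(T')$ is the largest range of the inputs of the block within a class
modulo $T'$. For each phase, cut the observed range of the input into $k$ equal
pieces and extend the two extreme pieces to infinity. Products of pieces are the
\emph{cells}, with $k=k_0$ for $W_t$ and $k=k_l$ for $V_{l,t}$. Each phase has
its own cells, and there is one cell per phase when $d_l=0$.

\item Step 2 (instrument). On a fresh block, estimate the density of the input
at each phase by a histogram of mesh $n^{-1/2}$. Let
$\bar m_t=\sum_{l\le K}\bar G_l\bar b(W_{t-l})$. Let $\hat\mu$ be the regression
of $\bar m_\tau$ on $W_\tau$ for independent inputs having these densities, with
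$\hat\mu=0$ where it is undefined. Put $\hat Z_t=\bar m_t-\hat\mu(W_t)$.

\item Step 3 (local correction). Take $M$ fresh blocks. Let $\hat w_{i,t}$ be
the mean of $u_{t'}$ over the dates $t'$ of the $i$-th one for which $W_{t'}$ is
in the cell of $W_t$. For $F\in\mathcal F_K$ put
$$[F]_t=\sum_{i=0}^M\frac{(-1)^i}{i!}F^{(i)}(u_t)\,
\hat w_{1,t}\cdots\hat w_{i,t}.$$

\item Step 4 (test functions). On a fresh block, compute $\hat\psi$ and
$\hat\chi_l$ from (\ref{psi}) and (\ref{chi}). In the two criteria, the law of
$\eps$ is replaced by the empirical law of the $u_t(\bar\theta)$. In the
constraints, $\E F(\eps)$ is replaced by the average $\hat\E F$ of $[F]_t$,
which depends on $\vartheta$.

\item Step 5 (estimating equation). Redo Step 3 with $M$ fresh blocks. On one
more block, let $\hat y_{l,t}$ be the mean of $\hat\psi(u_{t'})$ over the dates
for which $V_{l,t'}$ is in the cell of $V_{l,t}$. Skip $K+q$ dates and, summing
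over all the remaining whole periods, put
$$\Psi_n(\vartheta)=\frac1n\sum_t\Big\{\hat Z_t\hat\psi(u_t)+
\sum_{l\le K}\bar G_l\big(\hat\psi(u_t)-\hat y_{l,t}\big)[\hat\chi_l]_{t-l}\Big\}.$$
The estimator $\hat\theta_n^{(K)}$ minimises $|\Psi_n|$ on the ball
$|\vartheta-\bar\theta|\le n^{-\beta}$. It is set equal to $\bar\theta$ if one
of the steps is undefined.
\end{itemize}

\section{Main results}
\subsection{Hypotheses}\label{hyp}
\begin{itemize}
\item $\mathcal H_1$: \underline{Input}. $e_t=s_t+\eta_t$, where $(s_t)$ is
deterministic with smallest period $T$ and $(\eta_t)$ is i.i.d. The density $f$
of $\eta_t$ has bounded variation, vanishes outside a compact interval, and is
bounded away from zero on it.
\item $\mathcal H_2$: \underline{Noise}. $(\eps_t)$ is i.i.d.\ and independent
of the input, with density $g$, mean zero, variance $\sigma^2$ and finite
moments of all orders.
\item $\mathcal H_3$: \underline{Stability}. $\theta$ lies in a compact
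neighbourhood $\Theta$ of $0$, on which $1-\sum_ja_jz^j\ne0$ for $|z|\le1$.
\item $\mathcal H_4$: \underline{Functional part}. For some $0<\gamma\le1$, $b$
lies in the set $\mathcal B$ of functions on $\R^D$ such that
$$\|b\|_\gamma:=\sup|b|+\sup_{w\ne w'}\frac{|b(w)-b(w')|}{|w-w'|^\gamma}\le L.$$
\item $\mathcal H_5$: \underline{Regular density}. $g$ is $C^\infty$ on $\R$,
and $\ell_j:=(-1)^jg^{(j)}/g$ belongs to $L^2(g)$ for every $j$.
\end{itemize}
Hypothesis $\mathcal H_5$ is needed only for the exact constant. It holds for
Gaussian and logistic noises, and for bounded ones such as
$g(x)\propto\exp(-1/(1-x^2))$ on $(-1,1)$. It gives
$\E F^{(j)}(\eps)=\E F(\eps)\ell_j(\eps)$ for $F\in\mathcal F_K$.

The sequence $(s_t)$ and the densities $f$ and $g$ are fixed. Uniformity always
refers to $(\theta,b)$.

\subsection{Expansion of the estimation error}
Put
\begin{align*}
\Lambda_K&=\mathcal I_K\Big(\E\,Z^K_\tau m_\tau^\top+
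\sum_{l\le K}\Delta_{K,l}G_lG_l^\top\Big),\\
\Sigma_K&=\mathcal I_K\Big(\E\,Z^K_\tau (Z^K_\tau)^\top+
\sum_{l\le K}\Delta_{K,l}G_lG_l^\top\Big).
\end{align*}

\begin{Lem}\label{expan}
Assume $\mathcal H_{1,\dots,4}$ and let $K$ be large enough. Uniformly on any
subset of $\Theta\times\mathcal B$ on which $\Lambda_K^{-1}$ is bounded,
$$\sqrt n(\hat\theta_n^{(K)}-\theta)=\Lambda_K^{-1}n^{-1/2}\sum_{t=1}^nY_t+o_P(1),$$
and this converges in law to
$\mathcal N(0,\Lambda_K^{-1}\Sigma_K\Lambda_K^{-\top})$.
\end{Lem}
All the proofs are in the Appendix.

\subsection{The exact efficiency bound}
Under $\mathcal H_5$, let $\mathcal I=\E\ell_1(\eps)^2$ and
$$\Delta_N=\min_{c_1,\dots,c_N}\E\Big(\eps-\sum_{j=1}^Nc_j\ell_j(\eps)\Big)^2,$$
so that $\Delta_0=\sigma^2$ and $\Delta_1=\sigma^2-1/\mathcal I$. Define
\begin{equation}\label{info}
I_\gamma(\theta,b)=\mathcal I\Big(\E\,Z_\tau Z_\tau^\top+
\sum_{l\ge1}\Delta_{N_l}G_lG_l^\top\Big).
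\end{equation}
If all the $N_l$ vanish, this is the classical information
$\mathcal I\,\E\,\mathrm{Var}(\phi_\tau\mid W_\tau)$. We call $\gamma$
\emph{critical} if $2\gamma/d_l+N\gamma/D=1/2$ for some $l\ge1$ with $d_l\ge1$
and some integer $N\ge0$.

Fix $\theta_0$ in the interior of $\Theta$, $b_0$ with $\|b_0\|_\gamma<L$, and
$z\in\R^p\setminus\{0\}$. The local minimax risk, for the quadratic loss
truncated at $\Gamma$, is
$$\mathcal R_n(\delta,\Gamma)=\inf_{\hat\theta}\
\sup_{|\theta-\theta_0|+\|b-b_0\|_\gamma\le\delta}\
\E\min\big\{\Gamma,\ n\big(z^\top(\hat\theta-\theta)\big)^2\big\}.$$
Here $(\theta,b)\in\Theta\times\mathcal B$, and the estimators may use $(s_t)$,
$f$ and $g$.

\begin{Theo}\label{lower}
Assume $\mathcal H_{1,\dots,5}$, with $\gamma$ not critical. For every
$\delta>0$,
$$\lim_{\Gamma\to\infty}\liminf_{n\to\infty}\mathcal R_n(\delta,\Gamma)\ge
\sup_{v:\,z^\top v\ne0}\frac{(z^\top v)^2}{v^\top I_\gamma(\theta_0,b_0)\,v}.$$
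\end{Theo}

\begin{Theo}\label{upper}
Assume $\mathcal H_{1,\dots,5}$. Let $\mathcal U\subset\Theta\times\mathcal B$ be
a set on which the smallest eigenvalue of $I_\gamma$ is bounded away from zero.
For $K$ large enough, $\sqrt n(\hat\theta_n^{(K)}-\theta)$ is asymptotically
centred and normal, uniformly on $\mathcal U$. As $K\to\infty$, its asymptotic
covariance tends to $I_\gamma(\theta,b)^{-1}$, uniformly on $\mathcal U$.
\end{Theo}

Since $I_\gamma$ is continuous in $(\theta,b)$, the two bounds meet.

\begin{Cor}\label{exact}
Under the hypotheses of Theorem \ref{lower}, if $I_\gamma(\theta_0,b_0)$ is
invertible, then
$$\lim_{\delta\to0}\lim_{\Gamma\to\infty}\limsup_{n\to\infty}
\mathcal R_n(\delta,\Gamma)=z^\top I_\gamma(\theta_0,b_0)^{-1}z,$$
and likewise with $\liminf$. The value is approached by estimators which do not
use $(s_t)$, $f$ or $g$.
\end{Cor}

\begin{remm}
At a critical $\gamma$, the proof of Theorem \ref{lower} applies with $N_l-1$ in
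place of $N_l$ at the lags where equality occurs.
\end{remm}

\subsection{Rates over the whole model}
Let $d=\max_{1\le l\le p}d_l$, which equals $q$ when $S=\{0,\dots,q\}$, and
$$r_n=\max\big\{n^{-1/2},\ n^{-4\gamma/(4\gamma+d)}\big\}.$$

\begin{Theo}\label{speed}
Assume $\mathcal H_{1,\dots,4}$.

(i) If $g$ is not Gaussian and $K$ is large enough, then
$\hat\theta_n^{(K)}-\theta=O_P(n^{-1/2})$ uniformly on $\Theta\times\mathcal B$.

(ii) If $g$ is Gaussian, there is an estimator, not using $(s_t)$, $f$ or
$\sigma$, whose error is $O_P(r_n)$ uniformly on $\Theta\times\mathcal B$.
Conversely, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\Theta\times\mathcal B}\
\P\big(|\hat\theta-\theta|\ge c\,r_n\big)>0.$$
\end{Theo}

\section{Examples and comments}
In the first two examples $p=1$, $S=\{0,\dots,q\}$ with $q\ge1$, $b_0$ is
constant and $\gamma$ is not critical. Then $Z_t=0$, $G_l=a_1^{l-1}$ and
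$d_l=(q+1-l)_+$.

\subsection{Gaussian noise}
Here $\Delta_N=0$ for $N\ge1$. The first $k=(q-\lfloor4\gamma\rfloor)_+$ lags are
lost entirely, and the best asymptotic variance is
$$(1-a_1^2)/a_1^{2k}.$$
This is the variance for $a_1$ in an ARMA$(1,k)$ model whose moving average
coefficients are zero but have to be estimated. If $k\ge1$ it is infinite at
$a_1=0$, the point at which the lower bound of Theorem \ref{speed}(ii) is proved.

\subsection{Logistic noise}
For the standard logistic density, $\mathcal I=1/3$ and $\ell_j$ is a polynomial
of degree $j$ in $U=\tanh(\eps/2)$, which is uniform on $[-1,1]$. The Legendre
expansion $\eps=\sum_{k\ \mathrm{odd}}\frac{2(2k+1)}{k(k+1)}P_k(U)$ gives
$$\Delta_N=4\sum_{k>N,\ k\ \mathrm{odd}}\frac{2k+1}{k^2(k+1)^2}\sim\frac2{N^2}.$$
At $a_1=0$ the best variance is $3/\Delta_{N_1}$, where $N_1$ is the smallest
non negative integer larger than $(q+1)(q-4\gamma)/(2\gamma q)$. It jumps
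infinitely often as $\gamma\to0$. For Lipschitz functions its values are
\begin{center}
\begin{tabular}{l|cccc}
$q$&1 to 3&5 to 7&8 to 11&12 to 15\\\hline
variance&0.91&10.3&31.4&64.5
\end{tabular}
\end{center}
while the classical bound is $0.91$ for every $q$. As $q\to\infty$ the variance
is equivalent to $3q^2/(8\gamma^2)$. The dimension thus enters through a
polynomial factor and leaves the exponent of $n$ unchanged.

\subsection{Choice of the lags}
If the positive differences between elements of $S$ are all distinct, then
$d_l\le1$. The classical bound is then sharp for every $\gamma>1/4$, however
large $D$ is. With half-hourly data this applies to $S=\{0,1,48,336\}$, whereas
the threshold for $S=\{0,1,2,3\}$ is $3/4$.

\section{Appendix: Proofs}
The letter $C$ denotes constants. A quantity is \emph{small} if it is
$O_P(n^{-a})$ for some $a>0$, and \emph{moderate} if it is $O_P(n^a)$ for every
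$a>0$. By $\mathcal H_2$ and (\ref{MA}), $\max_{1\le t\le n}(|\eps_t|+|\phi_t|)$
is moderate.

\subsection{The preliminary estimates}\label{prel}
\begin{Lem}\label{pilot}
Let $\tilde b=b-\bar b$. Uniformly on $\Theta\times\mathcal B$,
$|\bar\theta-\theta|+\sup|\tilde b|=o_P(n^{-\beta})$, where the supremum is over
the support of $W_\tau$.
\end{Lem}
\begin{proof}
Let $\mathcal Q(\vartheta,b')$ be the mean squared residual on the first block.
Replacing $b'$ by a function constant on cubes of side $h$ changes $\mathcal Q$
by $O_P(h^\gamma)$ and $\E\mathcal Q$ by $O(h^\gamma)$, uniformly in
$(\vartheta,b')$. The criterion is then a combination, with bounded
coefficients, of $O(h^{-D})$ averages. Their terms are of the form
$X_{t-i}X_{t-j}$, $X_{t-i}1_Q(W_t)$ or $1_Q(W_t)$, with $Q$ a cube.

Resampling $(\eta_{t'},\eps_{t'})$ changes such a term by an amount whose $L^2$
norm decays geometrically in $t-t'$. By the Efron--Stein inequality, each
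average has variance $O(1/n_1)$. Balancing $h^\gamma$ and $h^{-D}n_1^{-1/2}$
gives
$$\sup|\mathcal Q-\E\mathcal Q|=O_P(\delta_n),\qquad
\delta_n=n_1^{-\gamma/(2\gamma+2D)}.$$
By (\ref{MA}), $\E\mathcal Q(\vartheta,b')-\sigma^2$ is the average over the block
of
$$\sigma^2\sum_l\big((\theta-\vartheta)^\top G_l\big)^2+
\E\big((\theta-\vartheta)^\top m_t+(b-b')(W_t)\big)^2 .$$
Hence $|\bar\theta-\theta|^2=O_P(\delta_n)$, and then
$\int\tilde b^2=O_P(\delta_n)$ on the support. The support is a finite union of
cubes and $\|\tilde b\|_\gamma\le2L$, so
$(\sup|\tilde b|)^{2+D/\gamma}\le C\int\tilde b^2$. It remains to note that
$(2\gamma+2D)(2\gamma+D)\le12D^2$.
\end{proof}

With probability tending to one, for all $T'\le\ln n$ and in every class modulo
$TT'$, the extremes of $\eta_t$ on the first block are within $n^{-3/4}$ of the
ends of the support of $f$. Up to $2n^{-3/4}$, $\mathrm{Ra}(T')$ then equals the
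length of that support if $T'$ is a period, and exceeds it by at least a fixed
amount otherwise. So $T$ is found exactly, with probability tending to one.

The extremes of each phase are within $O_P(1/n_1)$ of the ends of its support.
Hence each of the $k\le n^{1-\kappa}$ pieces of Step 1 has probability of order
$1/k$, and meets the support in an interval of length $O(1/k)$.

\subsection{Proof of Lemma \ref{expan}}
Until section \ref{deriv} we take $\vartheta=\theta$, so that
$u_t=\eps_t+\tilde b(W_t)$. We condition on the first block, assuming the above
properties and $\sup|\tilde b|\le n^{-\beta}$.

\subsubsection{Cell means}
By Chernoff's bound, with probability tending to one, every cell $Q$ receives at
least $n_1\P(Q)/C\ge n^{\kappa/2}$ dates of each block. Condition on the cells in
which these dates fall. The cell means $\hat w_{i,Q}$ are then independent over
$i$ and $Q$. Their expectation $w_Q$ is the conditional mean of $\tilde b$ on
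$Q$, and their variance is at most $C/(n_1\P(Q))$. By the
Marcinkiewicz--Zygmund inequality, each of their $L^k$ norms is
$O(n^{-\beta}+n^{-\kappa/4})$, so their maximum is small.

The Efron--Stein inequality gives the following rule.
\begin{quote}
$(*)$ Suppose a random variable is affine in each cell mean, and the coefficient
of each mean over $Q$ has $L^2$ norm at most $\epsilon\,\P(Q)$. Then its variance
is at most $C\epsilon^2/n_1$.
\end{quote}
Let $R_t=\tilde b(W_t)-w_Q$, where $Q$ is the cell of $W_t$. Then
$|R_t|\le\varrho:=Ck_0^{-\gamma}$. Since
$\E(\hat w_{1,Q}\cdots\hat w_{i,Q})=w_Q^i$ and $|w_Q|^{M+1}\le1/n$, Taylor's
formula gives, at any later date $t$,
\begin{equation}\label{taylor}
\E\big([F]_t\mid W_t,\eps_t\big)=F(\eps_t+R_t)+O(1/n).
\end{equation}

\subsubsection{Test functions}
The Gram matrix of $\mathcal F_K$ in $L^2(g)$ is invertible, because $g$ is a
density. The constraints in (\ref{chi}) are linearly independent for $K$ large.
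Indeed, a relation valid on all the $\mathcal F_K$ would make the product of a
non zero polynomial with the characteristic function of $\eps$ vanish
identically.

The coefficients of $\hat\psi$ and $\hat\chi_l$ are therefore smooth functions of
the estimated moments, near the true moments. The errors on these moments are
small, hence so are the coefficients of $\hat\psi-\psi$ and $\hat\chi_l-\chi_l$.
In particular, conditionally on $\hat\psi$ and for each fixed $l$, the means
$\hat y_{l,B}$ over the cells $B$ of $V_{l,t}$ are small and independent, and
they can be included in rule $(*)$.

The constraints need a finer estimate. Given the blocks of Step 3, $\hat\E F$ is
an average of independent bounded terms. Rule $(*)$ with $\epsilon=C$ applies to
its conditional mean. With (\ref{taylor}), this gives
$$\hat\E F=\E F(\eps+R)+O_P(n_1^{-1/2}).$$
Here $R$ is independent of $\eps$, with the law of $R_t$ at a random date of the
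block. The bound is uniform on bounded subsets of the finite dimensional space
$\mathcal F_K$.

Put $H(y)=\int\hat\chi_l(x+y)g(x)\,dx$. The constraints imply
$\E H^{(i)}(R)=O_P(n_1^{-1/2})$ for $0\le i\le N_l$. Moreover
$$\sup_{|y|\le\varrho}|H^{(i)}(y)|\le|\E H^{(i)}(R)|+
2\varrho\sup_{|y|\le\varrho}|H^{(i+1)}(y)|.$$
Descending from the bounded derivative $H^{(N_l+1)}$, we get
\begin{equation}\label{flat}
\sup_{|y|\le\varrho}|H'(y)|=O_P\big(k_0^{-N_l\gamma}+n_1^{-1/2}\big),
\qquad H(0)\hbox{ is small}.
\end{equation}

\subsubsection{Mean of the instrument term}
Let $F(w)=\int\hat\psi(x+\tilde b(w))g(x)\,dx$ on the support of $W_\tau$, and
$F=0$ elsewhere. This function is uniformly small and does not depend on the
histograms.

Let $f_j$ be the density of $e_j$ and $\hat f_j$ its histogram. As $f$ has bounded
variation,
$$\|\E\hat f_j-f_j\|_1=O(n^{-1/2}),\qquad
\|\hat f_j-f_j\|_2^2=O_P(\epsilon_n),\qquad\epsilon_n=n^{-1/2}\ln n .$$
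Let $\mathsf p$ be the density of $W_\tau$, let $\bar\mu$ be the regression of
$\bar m_\tau$ on $W_\tau$, and $\mathsf a=\mathsf p\bar\mu$. Hats denote the same
objects under the histogram law. The conditional mean of
$\hat Z_t\hat\psi(u_t)$, averaged over a period, is
$\int F\,\mathsf p\,(\bar\mu-\hat\mu)$, and
$$\mathsf p\,(\bar\mu-\hat\mu)=(\mathsf a-\hat{\mathsf a})+
(\hat{\mathsf p}-\mathsf p)\hat\mu .$$
Both differences on the right have squared $L^2$ norm $O_P(\epsilon_n)$. The
function $\hat\mu$ is bounded and $\mathsf p$ is bounded below on the support, so
the same holds there for $\bar\mu-\hat\mu$. Replacing $\hat\mu$ by $\bar\mu$ on the
right thus changes the integral by $\|F\|_\infty O_P(\epsilon_n)$.

What remains is the difference between the expectations of
$F(W_\tau)(\bar m_\tau-\bar\mu(W_\tau))$ under the two product laws. Expand it in
the $\hat f_j-f_j$. The linear terms have bias $O(n^{-1/2})\|F\|_\infty$ and
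standard deviation $O(n_1^{-1/2})\|F\|_\infty$. The other terms are
$\|F\|_\infty O_P(\epsilon_n)$. Since $\|F\|_\infty$ is small, the whole mean is
$o_P(n^{-1/2})$.

\subsubsection{Mean of the lag terms}
Fix $l$ and the phase of $t$. Given all the blocks, the mean of
$(\hat\psi(u_t)-\hat y_{l,t})[\hat\chi_l]_{t-l}$ is
$$\mathcal M=\E_W\Big[\big(F(W_t)-\hat y_{l,t}\big)\sum_{i=0}^M\frac{(-1)^i}{i!}
H^{(i)}\big(\tilde b(W_{t-l})\big)\hat w_{1,t-l}\cdots\hat w_{i,t-l}\Big],$$
where $\E_W$ integrates over $(W_t,W_{t-l})$. Consider $\mathcal M$ as a function
of the cell means of Step 5. It is affine in each of them, and each enters only
one of the two factors. Both factors are small, the second one by (\ref{flat}).
So $(*)$ applies with a small $\epsilon$, and
$\mathcal M-\E\mathcal M=o_P(n^{-1/2})$.

Write $V=V_{l,t}$, $F_1(V)=\E(F(W_t)\mid V)$ and $F_2(V)=\E(H(R_{t-l})\mid V)$.
Let $\Pi$ denote conditional expectation given the cell of $V$. The expectation
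of $\hat y_{l,t}$ is $\Pi F_1(V)$, and $W_t$ and $W_{t-l}$ are independent given
$V$. By (\ref{taylor}),
$$\E\mathcal M=\E\big[(F_1-\Pi F_1)(V)\,(F_2-\Pi F_2)(V)\big]+O(1/n).$$
The expectation on the right vanishes if $d_l=0$.

Otherwise, let $V$ move in one cell while the other inputs, which are
independent of $V$, stay fixed. Then $\tilde b(W_t)$ and $\tilde b(W_{t-l})$ move
by $O(k_l^{-\gamma})$. Moreover $W_{t-l}$ does not change cell, because $k_0$
divides $k_l$. So $F_1$ oscillates by $O(k_l^{-\gamma})$ on a cell, and $F_2$ by
$O(k_l^{-\gamma})\sup_{|y|\le\varrho}|H'(y)|$. By (\ref{flat}) and (\ref{kappa}),
$$\E\mathcal M=O_P\big(k_l^{-2\gamma}(k_0^{-N_l\gamma}+n_1^{-1/2})+1/n\big)
=o_P(n^{-1/2}).$$

Given the blocks, the differences between the summands of $\Psi_n(\theta)$ and
the centred variables $Y_t$ are $(K+q)$-dependent, with second moments $o_P(1)$.
We have just bounded the average of their means. The blocks use $o(n)$ dates, so
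\begin{equation}\label{value}
\Psi_n(\theta)=\frac1n\sum_{t=1}^nY_t+o_P(n^{-1/2}).
\end{equation}

\subsubsection{The derivative}\label{deriv}
On the ball $|\vartheta-\bar\theta|\le n^{-\beta}$, the cell means and the
$u_t-\eps_t$ remain uniformly small. The first two derivatives in $\vartheta$ of
the $u_t$, of the cell means and of the coefficients of $\hat\chi_l$ are uniformly
moderate. Hence, up to $o_P(1)$ uniformly on the ball, $-\nabla\Psi_n$ equals
\begin{multline*}
\frac1n\sum_t\psi'(\eps_t)\Big(Z^K_t+\sum_{l\le K}G_l\chi_l(\eps_{t-l})\Big)
\phi_t^\top\\
+\frac1n\sum_t\sum_{l\le K}G_l\Big(\chi_l(\eps_{t-l})\nabla\hat y_{l,t}
-\psi(\eps_t)\nabla[\hat\chi_l]_{t-l}\Big),
\end{multline*}
with the gradients taken at $\theta$. By (\ref{MA}) the first average has mean
$\Lambda_K+o(1)$, and its variance is $O(1/n)$ as in Lemma \ref{pilot}. Given the
inputs, the second one is a finite sum of averages of martingale differences with
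moderate predictable coefficients. It is therefore $o_P(1)$.

Thus $\Psi_n(\vartheta)=\Psi_n(\theta)-(\Lambda_K+o_P(1))(\vartheta-\theta)$ on the
ball. With probability tending to one the ball contains
$\theta+\Lambda_K^{-1}\Psi_n(\theta)$, where $\Psi_n=o_P(n^{-1/2})$. The minimiser
does at least as well, and (\ref{value}) gives the expansion. The $Y_t$ are
bounded, $(K+q)$-dependent and uncorrelated, with $\E Y_\tau Y_\tau^\top=\Sigma_K$.
The central limit theorem therefore holds uniformly. \qed

\subsection{Proof of Theorems \ref{upper} and \ref{speed}(i)}
The union of the $\mathcal F_K$ is dense in $L^2(g)$. Under $\mathcal H_5$, $\psi$
is the projection of $\ell_1$ on $\mathcal F_K$, and $\chi_l$ is the projection of
$\eps$ on $\mathcal F_K\cap\{1,\ell_1,\dots,\ell_{N_l}\}^\perp$. A dense subspace
meets a closed subspace of finite codimension in a dense subset of the latter.
Hence $\mathcal I_K\to\mathcal I$ and $\Delta_{K,l}\to\Delta_{N_l}$. So $\Lambda_K$
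and $\Sigma_K$ tend to $I_\gamma$ uniformly, and Theorem \ref{upper} follows from
Lemma \ref{expan}.

For Theorem \ref{speed}(i), note that $\mathcal I_K$ and $\Delta_{K,l}$ are non
decreasing in $K$. We have $\mathcal I_K>0$ for large $K$, because
$\E\cos\lambda\eps\ne0$ for small $\lambda$.

Suppose that $\Delta_{K,l}=0$ for all $K$. On $\bigcup_K\mathcal F_K$, the linear
form $\E\,\eps\chi(\eps)$ is then a combination of the forms
$\E\chi^{(i)}(\eps)$, $i\le N_l$. The characteristic function $\hat g$ of $\eps$
therefore satisfies $\hat g'=P\hat g$ for a polynomial $P$, at rational points
and hence everywhere. By Marcinkiewicz's theorem \cite{Mar}, a characteristic
function which is the exponential of a polynomial is Gaussian. This is excluded.

So $\min_{l\le p}\Delta_{K,l}$ is bounded below for large $K$. Also
$\sum_{l\le p}G_lG_l^\top$ is uniformly positive definite, and
$\E Z^K_\tau m_\tau^\top\to\E Z_\tau Z_\tau^\top$ uniformly. Hence $\Lambda_K^{-1}$
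is bounded on $\Theta\times\mathcal B$ for large $K$, and Lemma \ref{expan}
applies. \qed

\subsection{Two tools for the lower bounds}
\begin{Lem}\label{zero}
Under $\mathcal H_5$, it is enough to prove the lower bounds when $X_t=0$ for
$t\le0$ and all the inputs are observed.
\end{Lem}
\begin{proof}
Let $X^0$ solve (\ref{model}) for $t>-n_0$, with $X^0_t=0$ for $t\le-n_0$ and
$n_0=\lceil\sqrt n\rceil$. After $-n_0$, the difference $X-X^0$ solves the
homogeneous recursion, with initial values determined at time $-n_0$. The
sequence equal to $X^0$ up to time $0$ and to $X$ afterwards is thus obtained from
$X^0$ by shifting $\eps_1,\dots,\eps_p$. The shifts are determined at time $-n_0$,
and their mean size is geometrically small in $n_0$.

Since $g'$ is integrable, the laws of the observations under $X$ and $X^0$ are at
total variation distance $o(1)$, uniformly on $\Theta\times\mathcal B$. The losses
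are bounded, extra observations can only help, and $n+n_0\sim n$.
\end{proof}

\begin{Lem}\label{coll}
Let $V_t=(e_{t-i})_{i\in S'}$, with $S'\subset S$ and $|S'|=d'\ge1$. Let
$h=n^{-(1+\kappa)/d'}$, with $\kappa>0$.

(i) For $t\ne t'$, $\P(|V_t-V_{t'}|_\infty\le2h)\le Cn^{-1-\kappa}$.

(ii) For some constant $n_*$, with probability tending to one, no cube of a given
grid of mesh $h$ contains more than $n_*$ of the points $V_1,\dots,V_{2n}$.
\end{Lem}
\begin{proof}
(i) Let $t'<t$, and integrate successively over $e_{t-i}$ for $i\in S'$
increasing. Each of these variables appears in only one of the remaining
conditions, and contributes a factor $Ch$.

(ii) Distinct dates which are congruent modulo $q+1$ give independent points. The
expected number of $k$-tuples of such dates sharing a cube is
$O(n^{1-\kappa(k-1)})$. This tends to zero for $k$ large, and we take
$n_*=k(q+1)$.
\end{proof}

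For a lag $l$ and $w=(w_i)_{i\in S}$, write $w^-=(w_i)_{i\in S\cap(S+l)}$ and
$w^+=(w_{i-l})_{i\in S\cap(S+l)}$. Then
$$W_t^-=V_{l,t},\qquad W_t^+=V_{l,t+l}.$$

\subsection{Proof of Theorem \ref{lower}}
We use the van Trees inequality \cite{GL} in the following form. Let
$(p_x)_{|x|\le R}$ be densities, continuously differentiable in $x$, with centred
scores and Fisher information at most $\bar I$. Under the prior density
$R^{-1}\cos^2(\pi x/2R)$, every estimator of $x$ has quadratic risk at least
$1/(\bar I+\pi^2/R^2)$.

\subsubsection{The prior}
Fix $v$ with $z^\top v\ne0$, $R>0$ and $\epsilon>0$. The objects $G_l$, $m_t$,
$\mu$ and $I_\gamma$ are taken at $(\theta_0,b_0)$. Choose a bounded Lipschitz
function $\nu$ with $\E(v^\top\mu-\nu)^2(W_\tau)\le\epsilon$.

For each lag with $N_l\ge1$, let $\sum_{j=1}^{N_l}c_{l,j}\ell_j$ be the projection
of $\eps$ which defines $\Delta_{N_l}$. With a new $\kappa>0$, put
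$$h_0=n^{-\frac{1+\kappa}D},\quad h_l=n^{-\frac{1+\kappa}{d_l}},\quad
A_0=n^{-\kappa}h_0^\gamma,\quad A_l=n^{-\kappa}h_l^\gamma,\quad
\rho_{l,j}=-\frac{c_{l,j}\,v^\top G_l}{n^{\frac12-\kappa}A_0^{j-1}A_l^2}.$$
Since $\gamma$ is not critical, $2\gamma/d_l+(j-1)\gamma/D<1/2$ for $j\le N_l$. We
take $\kappa$ so small that all the $\rho_{l,j}$ tend to zero.

Cover the support of $W_\tau$ by grid cubes $Q$ of side $h_0$, and that of
$V_{l,\tau}$ by grid cubes $B$ of side $h_l$. Each cube carries a rescaled copy
$\varphi_Q$ or $\varphi_B$ of a fixed Lipschitz bump supported in it. The bump has
values in $[0,1]$, and equals $1$ except on a fraction $\epsilon$ of the cube.
Similarly, let $\varpi$ be $C^\infty$ with compact support in $(-1,1)^2$ and values
in $[0,1/4]$, equal to $1/4$ except on a fraction $\epsilon$ of the square.

Given $x\in[-R,R]$, draw independently standard normal variables $\omega_{l,B}$
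and pairs $(\xi_{l,Q},\zeta_{l,Q})$ with density
$$\pi_{l,x}=\frac14+x\sum_{j=1}^{N_l}\rho_{l,j}\,
(-\partial_\xi)^{j-1}(-\partial_\zeta)\varpi\qquad\hbox{on }[-1,1]^2 .$$
This function has integral one and tends to $1/4$ uniformly, so it is a density
for large $n$. Put $\xi_l=\sum_Q\xi_{l,Q}\varphi_Q$,
$\zeta_l=\sum_Q\zeta_{l,Q}\varphi_Q$ and $\omega_l=\sum_B\omega_{l,B}\varphi_B$.
The parameters are $\theta=\theta_0+xv/\sqrt n$ and
$$b(w)=b_0(w)-\frac{x\,\nu(w)}{\sqrt n}+\sum_{l:N_l\ge1}\Big(A_0\xi_l(w)+
A_l\omega_l(w^-)+n^{-\kappa}A_l\,\zeta_l(w)\,\omega_l(w^+)\Big).$$
As $h_l\le h_0$, the last sum has H\"older norm at most
$C_\epsilon n^{-\kappa}(1+\max|\omega_{l,B}|)$. There are polynomially many cubes,
so $\E\|b-b_0\|_\gamma^2\to0$ uniformly in $x$.

\subsubsection{Moving the score onto the noise}
By Lemma \ref{zero}, the density of $(X_1,\dots,X_n)$ given the inputs and the
parameters is $P=\prod_tg(\eps_t)$, with $\eps_t=X_t-\theta^\top\phi_t-b(W_t)$.
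Let $\partial_t$ denote differentiation with respect to the number $b(W_t)$. For
almost all observations,
$$\Big(\prod_t\partial_t^{k_t}\Big)P=P\prod_t\ell_{k_t}(\eps_t).$$
Let $p_x=\mathbf EP$, where $\mathbf E$ integrates over the coefficients of $b$.
All the derivatives of $g$ are integrable, hence bounded. This justifies the
differentiations and integrations by parts below.

The explicit dependence of $P$ on $x$ contributes
$n^{-1/2}\sum_t(v^\top\phi_t-\nu(W_t))\,\mathbf E\,\partial_tP$ to $\partial_xp_x$.

The dependence through the density of $(\xi_{l,Q},\zeta_{l,Q})$ contributes, after
integration by parts,
$$\sum_j\rho_{l,j}\,\mathbf E\big[r_Q\,
\partial_{\xi_{l,Q}}^{j-1}\partial_{\zeta_{l,Q}}P\big],\qquad
r_Q=\frac{\varpi}{\pi_{l,x}}(\xi_{l,Q},\zeta_{l,Q})\in[0,2].$$
With $\mathcal D_Q=\sum_t\varphi_Q(W_t)\partial_t$, the chain rule gives
$$\partial_{\xi_{l,Q}}^{j-1}\partial_{\zeta_{l,Q}}P=n^{-\kappa}A_0^{j-1}A_l
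\sum_t\varphi_Q(W_t)\,\omega_l(V_{l,t+l})\,\mathcal D_Q^{j-1}\partial_tP .$$
We remove the factor $\omega_l$ by the Gaussian identity
$\mathbf E[\omega_{l,B}\Phi]=\mathbf E[\partial_{\omega_{l,B}}\Phi]$. On
derivatives of $P$, $\partial_{\omega_{l,B}}$ acts as $A_l\mathcal D'_B$, where
$$\mathcal D'_B=\sum_{t'}\big(\varphi_B(V_{l,t'})+
n^{-\kappa}\zeta_l(W_{t'})\varphi_B(V_{l,t'+l})\big)\partial_{t'} .$$
The amplitudes now cancel with those in $\rho_{l,j}$, and
$\partial_xp_x=\mathbf E[PU]$ with
\begin{align*}
U&=\frac1{\sqrt n}\sum_t\Big\{\big(v^\top\phi_t-\nu(W_t)\big)\ell_1(\eps_t)
-\sum_{l,j}c_{l,j}\,v^\top G_l\ U_{l,j,t}\Big\},\\
U_{l,j,t}&=r_Q\,\varphi_Q(W_t)\,\varphi_B(V_{l,t+l})\,
P^{-1}\mathcal D'_B\mathcal D_Q^{j-1}\partial_tP .
\end{align*}
In the last line $Q$ and $B$ are the cubes containing $W_t$ and $V_{l,t+l}$. The
score of $p_x$ is thus the conditional expectation of the centred variable $U$
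given the observations. The Fisher information is at most $\E U^2$.

\subsubsection{The second moment of $U$}
Let $\Omega_n$ be the event that Lemma \ref{coll}(ii) holds for $(W_t)$ and for
all the $(V_{l,t})$ with $N_l\ge1$. It depends only on the inputs, and
$\P(\Omega_n)\to1$. Fix $l$ and $j$, and put
$$U'_t=U_{l,j,t}-\ell_j(\eps_t)\ell_1(\eps_{t+l})1_{t+l\le n}.$$
Condition on the inputs and on the coefficients of $b$, so that the $\eps_t$ are
i.i.d.\ with density $g$.

On $\Omega_n$, $U'_t$ is a combination, with bounded coefficients, of boundedly
many products $\prod_{t'}\ell_{k_{t'}}(\eps_{t'})$ with $\sum k_{t'}=j+1$. These
products are centred and square integrable. Each $\eps_{t'}$ occurs in boundedly
many $U'_t$. Hence
$$\E\Big[1_{\Omega_n}\Big(\sum_tU'_t\Big)^2\Big]\le
C\sum_t\E\big[1_{\Omega_n}(U'_t)^2\big],$$
and the conditional second moments of the $U'_t$ are at most $C$. These constants
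do not depend on $\epsilon$.

Call $t\le n-l$ regular if the following hold:
\begin{itemize}
\item $W_t$ is the only point of $W_1,\dots,W_n$ in its cube $Q$;
\item $V_{l,t+l}$ is the only point of $V_{l,1},\dots,V_{l,n+l}$ in its cube $B$;
\item $\varphi_Q(W_t)=\varphi_B(V_{l,t+l})=4\varpi(\xi_{l,Q},\zeta_{l,Q})=1$.
\end{itemize}
By Lemma \ref{coll}(i), this fails with probability at most $C\epsilon+o(1)$. For
regular $t$ we have $r_Q=1+o(1)$ and
$$U_{l,j,t}=r_Q\big(\ell_j(\eps_t)\ell_1(\eps_{t+l})+
n^{-\kappa}\zeta_{l,Q}\,\ell_{j+1}(\eps_t)\big).$$
So, up to a term whose second moment on $\Omega_n$ is at most $C\epsilon+o(1)$, $U$
equals
$$\frac1{\sqrt n}\sum_t\ell_1(\eps_t)\Big\{v^\top\phi_t-\nu(W_t)-
\sum_{l<t}\sum_{j=1}^{N_l}c_{l,j}\,v^\top G_l\,\ell_j(\eps_{t-l})\Big\}.$$
This is a sum of martingale differences. We have $\theta\to\theta_0$ and
$\E\|b-b_0\|_\gamma^2\to0$, and the effect of the zero initial values decays
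geometrically. By (\ref{MA}), its second moment tends, uniformly in $x$, to
$$\mathcal I\Big(\E\big(v^\top m_\tau-\nu(W_\tau)\big)^2+
\sum_l\Delta_{N_l}(v^\top G_l)^2\Big)\le v^\top I_\gamma v+\mathcal I\epsilon .$$
Conditionally on $\Omega_n$, the Fisher information is therefore at most
$v^\top I_\gamma v+C\sqrt\epsilon+o(1)$.

\subsubsection{Conclusion}
Given an estimator $\hat\theta$, let $\hat x$ be the point of $[-R,R]$ nearest to
$\sqrt n\,z^\top(\hat\theta-\theta_0)/z^\top v$. If $\Gamma\ge4R^2(z^\top v)^2$, the
truncated loss is at least $(z^\top v)^2(\hat x-x)^2$. The loss is bounded, and the
prior mass outside the $\delta$-neighbourhood tends to zero. The van Trees
inequality, applied conditionally on $\Omega_n$, gives
$$\liminf_n\mathcal R_n(\delta,\Gamma)\ge
\frac{(z^\top v)^2}{v^\top I_\gamma v+C\sqrt\epsilon+\pi^2/R^2}.$$
Let $\epsilon\to0$, then $\Gamma\to\infty$ and $R\to\infty$. \qed

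\subsection{Proof of Theorem \ref{speed}(ii)}
Put $h=n^{-2/(4\gamma+d)}$.

\subsubsection{Upper bound}
Keep Step 1 of section \ref{est}, and use the multiples of $T(p+q+1)$ between
$2n_1$ and $n$. For $l\le p$, call two such dates matched if $V_{l,t}$ and
$V_{l,t'}$ lie in the same cube of a grid of mesh $h$. If $d_l=0$, all pairs are
matched. Let $M_l(\vartheta)$ be the average over matched pairs of
$$(u_t-u_{t'})(u_{t-l}-u_{t'-l}).$$
The estimator minimises $\sum_{l\le p}M_l^2$ on the ball
$|\vartheta-\bar\theta|\le n^{-\beta}$.

Take $\vartheta=\theta$ and condition on the first block. The sum over matched
pairs and the number of these pairs are $U$-statistics of i.i.d.\ vectors. The
expected number of pairs is of order $n^2h^{d_l}$. After division by it, both
statistics have variance $O(n^{-1}+n^{-2}h^{-d_l})$ by Hoeffding's formula. Given
$V_{l,t}$ and $V_{l,t'}$, the two factors above are independent, and for a matched
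pair each has mean $O(h^\gamma)$. Hence
$$M_l(\theta)=O_P\big(h^{2\gamma}+n^{-1/2}+n^{-1}h^{-d/2}\big)=O_P(r_n).$$

Up to $o_P(1)$ uniformly on the ball, $-\nabla M_l$ is the average of
$$(\phi_t-\phi_{t'})(\eps_{t-l}-\eps_{t'-l})+
(\eps_t-\eps_{t'})(\phi_{t-l}-\phi_{t'-l}).$$
Condition on the inputs, and stop the noise series in (\ref{MA}) at a fixed lag
$k\ge p$. The resulting error in $L^1$ is geometrically small in $k$. Pairs with
$|t-t'|>k+p$ now have mean $2\sigma^2G_l$, and the others form a fraction
$O_P(1/n)$.

Two terms are independent unless they involve dates within $k+p$ of each other. By
Chernoff's bound, the largest number of pairs containing a given date is
$O_P(\ln n+nh^{d_l})$. This is negligible compared with $n^2h^{d_l}$, so the
conditional variance tends to zero. Letting $k\to\infty$ gives
$-\nabla M_l=2\sigma^2G_l+o_P(1)$. Since $(G_1,\dots,G_p)$ has a bounded inverse,
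the error of the estimator is $O_P(r_n)$.

\subsubsection{Lower bound}
The submodel $b=0$ gives the bound $n^{-1/2}$. So suppose $d=d_l>4\gamma$ for some
$l\le p$. Then $h^d=n^{-1-\kappa}$ with $\kappa>0$. Rescale so that $\sigma=1$, and
use Lemma \ref{zero}.

Let $\nu=\epsilon h^{2\gamma}$. We compare the two values $a=0$ and $a=\nu/4$ of
$a_l$, the other coefficients being zero. Since $\nu\ge2(1+\nu)a$, there are real
$x$ and $y$ with
$$x^2+y^2=\nu+(1+\nu)a^2,\qquad xy=-(1+\nu)a .$$
Take translates $\varphi_B$ of a Lipschitz bump rescaled to a cube of side $2h$,
along a grid of mesh $h$, such that $\sum_B\varphi_B^2=1$. Put
$$b(w)=x\,\omega(w^+)+y\,\omega(w^-),\qquad\omega=\sum_B\omega_B\varphi_B .$$
The $\omega_B$ are i.i.d.\ and bounded, with the first $N-1$ moments of the
standard normal law, as provided by Gauss--Hermite quadrature. The integer $N$ is
fixed so that $nh^{N\gamma}\to0$. Then $\|b\|_\gamma\le C\sqrt\epsilon\le L$ for
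small $\epsilon$.

Condition on the inputs, and replace the $\omega_B$ one at a time by normal
variables. The coefficient $\omega_B$ shifts the mean of the Gaussian vector
$(X_t-aX_{t-l})_{1\le t\le n}$ by $\omega_Bv_B$, for some $v_B\in\R^n$. By Taylor's
formula in $L^1$ and the equality of moments, each replacement costs at most
$C|v_B|^N$ in total variation. Only $O(n)$ of the $v_B$ are non zero, and
$|v_B|^2\le C\nu$ on the event of Lemma \ref{coll}(ii). The total cost is $o(1)$.

With normal coefficients, $(X_t-aX_{t-l})_{1\le t\le n}$ is a centred Gaussian
vector given the inputs. Compare its covariance with the covariance it would have
if $X_1,\dots,X_n$ were i.i.d.\ $\mathcal N(0,1+\nu)$. By the choice of $x$ and $y$,
the difference has two parts. One consists of $l$ diagonal entries of size
$O(a^2)$. The other comes from the covariances
$\sum_B\varphi_B(V_{l,t})\varphi_B(V_{l,t'})$ with $t\ne t'$, multiplied by
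$O(\nu)$. By Lemma \ref{coll}(i), the expected squared Frobenius norm of the
difference is at most
$$C\nu^2n^2h^d+o(1)=C\epsilon^2+o(1).$$
Both covariance matrices are bounded below by a fixed multiple of the identity, so
the total variation distance is at most a constant times this norm.

The two mixtures are therefore within $C\epsilon+o(1)$ of the same law. For small
$\epsilon$, no test between them has error probabilities summing to less than
$1/2$. Their values of $a_l$ differ by $\epsilon r_n/4$, which proves the bound
with $c=\epsilon/8$. \qed

\end{document}
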